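\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{Neural Estimation of Indirect Rate-Distortion Function for Efficient Codes: A Fixed-Slope Coding Theorem and Its Cryptographic Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural estimators of the indirect rate-distortion function (iRDF) learn the reduced distortion measure by regression and then solve a standard rate-distortion problem. In high dimension, polynomially many samples cannot determine the iRDF of every source, so the meaning of their output is unclear. We identify it with the best performance of computationally efficient codes.

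For bounded distortion, fixed slope and fixed accuracy, three quantities agree up to a polynomial change of circuit size: the least Lagrangian cost of block codes, the single-letter formula restricted to efficient test channels, and the output of a version of the NEIRD estimator with exact optimization and a stopping rule. The sample size is nearly linear in the network size. This holds for every source if the distortion is approximately an inner product of polynomially many features, as for classification and squared error. For an arbitrary efficient distortion, it holds if the observation is efficiently samplable and the source-observation pairs cannot serve as keys for public-key encryption.

The role of cryptography is intrinsic. Every polynomial list of efficient codes for every samplable source admits an efficient reduced distortion measure if and only if public-key encryption, in the nonuniform and infinitely-often sense, does not exist. Under the decisional Diffie--Hellman assumption, we construct a random family of sources for which an explicit code of rate $1+o(1)$ bits has vanishing distortion, while every efficiently trained NEIRD test channel has distortion $1/2-o(1)$.
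\end{abstract}

\section{Introduction}
In the indirect rate distortion problem of Dobrushin and Tsybakov \cite{dt}, an encoder compresses an observation $X$, and the reproduction $Y$ is scored against a hidden source $S$ by a distortion measure $d$. The classical solution \cite{dt,wit} replaces $d$ by the reduced distortion measure
\begin{align}
\bar d(x,y)=E[d(S,y)\mid X=x].
\end{align}
Every code has the same expected distortion under $d$ and under $\bar d$. The indirect rate-distortion function (iRDF) is therefore an ordinary rate-distortion function.

Rate-distortion functions can be estimated from data by plug-in methods \cite{hk} and by neural networks \cite{lei,ym,survey}. For the indirect problem, Yu, Sun and Zhang \cite{ysz} observed that $\bar d$ minimizes $E[(d(S,Y)-g(X,Y))^2]$ over $g$, whichever auxiliary channel generates $Y$ from $X$. Their Neural Estimator of Indirect Rate Distortion (NEIRD) fits $g$ by least squares and inserts it into the variational formula for the iRDF. Their consistency analysis fixes the distribution and lets the networks and the dataset grow without bound.

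The intended applications, however, have high-dimensional observations and resources polynomial in the dimension. There the iRDF is in general out of reach. Let $X$ be uniform on $\{0,1\}^k$, and let $S$ be either an independent fair bit or a randomly chosen Boolean function of $X$. The two iRDFs are far apart, but the datasets look alike until an observation repeats, which takes about $2^{k/2}$ samples. Even for a known distribution, posterior inference can be intractable \cite{gupta,liu}, and the iRDF can be far below the rate of any feasible code. A related concern motivates the model-aware bounds of \cite{ec}. So what does NEIRD estimate in this regime, and can an efficient block code beat the curve that it reports?

In this work, we answer these questions for distortions in $[0,1]$.
\begin{itemize}
\item Theorem~\ref{thm:main} is a coding theorem for polynomial-size circuits at a fixed slope and accuracy. With exact optimization and a stopping rule, the output of NEIRD is always achievable. It is also a converse for efficient block codes and efficient test channels in two cases. The first is any source with a \emph{factorable} distortion, a class containing bounded classification losses and squared error. The second is any efficient distortion, provided that $X$ is samplable and $(S,X)$ does not support public-key encryption.
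\item Theorem~\ref{thm:iff} concerns samplable sources at arbitrary rates. Efficient versions of the regression principle of \cite{ysz} and of the Dobrushin--Tsybakov reduction, the latter for polynomial lists of codes, are each equivalent to the nonexistence of public-key encryption.
\item Theorem~\ref{thm:ens} treats efficient training on samplable ensembles of sources. If public-key encryption does not exist, selecting reproductions by a learned distortion matches every efficient method of code design. Under the decisional Diffie--Hellman (DDH) assumption, it does not.
\end{itemize}

Compression by efficient algorithms was introduced by Yao \cite{yao} and has been studied mainly in the lossless case \cite{tvz}. Information measures for restricted predictors appear in \cite{xu}. We are not aware of an earlier single-letter coding theorem for efficient indirect codes on high-dimensional sources.

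Several of our tools are borrowed. Proposition~\ref{prop:fact} uses the boosting argument of complexity-theoretic regularity and multicalibration \cite{ttv,hkrr}, with tests that depend on the prediction as in \cite{ghkrw}. The stopping rule follows an idea of \cite{bghkn}. Lemma~\ref{lem:coins} is a two-message, least-squares variant of the dichotomy of Haitner et al.\ \cite{hnoss} for two-party protocols. The DDH example adapts the trapdoor hash functions of \cite{tdh}.

\section{Problem Formulation}\label{sec:problem}
A \emph{model} is a sequence, indexed by a dimension $k$, of distributions $P_{S,X}$ and distortion measures $d:\mathcal S\times\mathcal Y\to[0,1]$. The alphabets consist of binary strings of length polynomial in $k$. We suppress the index $k$, use natural logarithms, and call a quantity negligible if it is $k^{-\omega(1)}$.

Complexity is the size of a Boolean circuit, counting its inputs and outputs. Circuits and finite-precision ReLU networks simulate each other with polynomial overhead, so we also call circuits networks. A sequence of circuits is \emph{efficient} if its size is polynomial in $k$; no uniformity is required. We always assume that $d$ is efficient. An efficient channel has the form $Y=W(X,Z)$, where $Z$ consists of fair coins independent of $(S,X)$. A distribution is \emph{samplable} if an efficient circuit generates it from fair coins, and a model is samplable if $P_{S,X}$ is.

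Real arithmetic and biased coins are implemented with polynomially many digits, so that the resulting errors are exponentially small in $k$. All estimates below leave room for these errors, and we do not display them.

A code of blocklength $N$ is a pair of deterministic circuits $\mathcal X^N\to\{0,1\}^L\to\mathcal Y^N$, applied to i.i.d.\ observations. It has rate $R=(L\log2)/N$, distortion $D=\frac1N\sum_iE[d(S_i,Y_i)]$, and cost $R+\lambda D$ at slope $\lambda\ge0$. Define
\begin{align}
C(\lambda,t)&=\min_{\text{codes of size}\le t}\ R+\lambda D,\\
F(\lambda,t)&=\min_{\text{channels of size}\le t}\ I(X;Y)+\lambda E[d(S,Y)].
\end{align}
The first minimum is over all blocklengths. For fixed $k$ and $t\to\infty$, both decrease to the usual Lagrangian $F(\lambda)$ of the iRDF. We are interested in $t$ polynomial in $k$.

The \emph{letter channel} of a code places its input at a uniform position $i$, fills the other positions with independent draws from $P_X$, and outputs $Y_i$. It has the same distortion as the code. By independence of the $X_i$ and convexity of mutual information in the channel, it satisfies
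\begin{align}\label{eq:letter}
I(X;Y)\le\frac1N\sum_iI(X_i;Y_i)\le R.
\end{align}
It is a mixture of circuits no larger than the code, with a mixing variable independent of $(S,X)$. It is efficient if the code is efficient and $P_X$ is samplable.

For $\gamma\in[0,1]^m$, put
\begin{align}
\pi_j(\gamma)=\frac{\e^{-\lambda\gamma_j}}{\sum_l\e^{-\lambda\gamma_l}},\qquad
\psi(\gamma)=-\log\frac1m\sum_j\e^{-\lambda\gamma_j}.
\end{align}
Then $|\log(m\pi_j)|\le\lambda$. Every probability vector $p$ satisfies
\begin{align}\label{eq:gibbs}
\psi(\gamma)\le\sum_jp_j\big(\log(mp_j)+\lambda\gamma_j\big),
\end{align}
with equality at $p=\pi(\gamma)$. Given $g:\mathcal X\times\mathcal Y\to[0,1]$ and a codebook $\by=(y_1,\dots,y_m)$, write $g^{\by}(x)=(g(x,y_j))_{j\le m}$. The \emph{Gibbs channel} of $g$ on $\by$ outputs $y_j$ with probability $\pi_j(g^{\by}(x))$. This is the test channel used by NEIRD.

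We call $d$ \emph{factorable} if, for every $\eta>0$, there are maps $u,v$ into $\mathbb R^r$ such that, for all large $k$,
\begin{align}\label{eq:fact}
\sup_{s,y}|d(s,y)-\langle u(s),v(y)\rangle|\le\eta,
\end{align}
where $v$ is efficient and $r$, $\|u\|_2$, $\|v\|_2$ are polynomially bounded. Every efficient $d$ is factorable if $\mathcal S$ or $\mathcal Y$ has polynomial cardinality. So are normalized Hamming distance and bounded squared error between efficient feature vectors. By tensor products and the Weierstrass theorem, a fixed continuous function of finitely many factorable measures is factorable.

Finally, $P_{S,X}$ \emph{supports encryption} if there are a polynomially bounded $r$, efficient randomized circuits $\Enc,\Dec$, and an infinite set of dimensions on which the following holds. For $r$ i.i.d.\ pairs, a fair bit $\mu$ and $c=\Enc(X^r,\mu)$, we have $\Dec(S^r,X^r,c)=\mu$ except with negligible probability, while every efficient circuit has negligible advantage in guessing $\mu$ from $(X^r,c)$. We say that \emph{public-key encryption exists} if some samplable $P_{S,X}$ supports encryption. This is the standard notion in its nonuniform, infinitely-often form.

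\section{Neural Estimator and Coding Theorem}
In this section, we first determine when $\bar d$ has an efficient substitute. We then specify the estimator and prove the coding theorem.

\subsection{Characterization of Efficient Reduced Distortion Measure}
For a channel $W$ and a predictor $g:\mathcal X\times\mathcal Y\to[0,1]$, let
\begin{align}
\Delta_g(W)&=E_W[d(S,Y)-g(X,Y)],\\
\ell_W(g)&=E_W[(d(S,Y)-g(X,Y))^2].
\end{align}
If $W$ is the letter channel of a code, $\Delta_g(W)$ is the difference between the distortions of that code under $d$ and under $g$. Classically, $\bar d$ has $\Delta_{\bar d}(W)=0$ and minimizes $\ell_W$, for all $W$ at once. The substitutes constructed below need not be close to $\bar d$.

\begin{prop}\label{prop:fact}
Let $d$ be factorable, let $P_{S,X}$ be arbitrary, and fix $a,m,\lambda$ and $\delta>0$. There is an efficient predictor $g$ such that, for all large $k$, $|\Delta_g(W)|\le\delta$ whenever $W$ is a mixture of circuits of size at most $k^a$, or a mixture of Gibbs channels of $g$ on $m$ words.
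\end{prop}
\begin{proof}
Take $u,v$ from \eqref{eq:fact} with $\eta=\delta/5$, and let $B\ge1$ bound their norms. For a map $\hat u:\mathcal X\to\mathbb R^r$, put $\tilde g(x,y)=\langle\hat u(x),v(y)\rangle$, and let $g$ be $\tilde g$ clipped to $[0,1]$.

A \emph{probe} is a map $x\mapsto(y,h)$ of the following kind. The word $y$ is computed by a circuit of size at most $k^a$, or by a Gibbs channel of $g$ with its codebook and coins fixed. The weight $h$ is $\pm1$ or $\pm\operatorname{sgn}(g-\tilde g)(x,y)$, with a fixed choice of sign. Given $x$ and $\hat u(x)$, a probe needs only a fixed polynomial number of further gates.

Start from $\hat u=0$. While some probe satisfies
\[
E\big[h\,\langle u(S)-\hat u(X),v(Y)\rangle\big]>\eta,
\]
replace $\hat u(x)$ by $\hat u(x)+\eta B^{-2}h\,v(y)$. Expanding the square shows that each step lowers $E\|u(S)-\hat u(X)\|_2^2$ by at least $\eta^2/B^2$. There are thus at most $B^4/\eta^2$ steps. Each step reuses the value $\hat u(x)$ already computed, so the sizes add, and the final $g$ is efficient.

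At termination, \eqref{eq:fact} gives $|E[h(d-\tilde g)]|\le2\eta$ for every probe. For $h=\operatorname{sgn}(g-\tilde g)$ we have $h(d-\tilde g)\ge|g-\tilde g|$, because $d\in[0,1]$. Hence $E|g-\tilde g|\le2\eta$. Taking $h=1$ now gives $|E[d-g]|\le4\eta$. Averaging extends this bound to mixtures.
\end{proof}

For a factorable distortion, then, one efficient $g$ reduces the indirect problem to a direct one for all codes of size $k^a$, at every rate. A general distortion offers no feature vector to update. We use instead the fact that the chain $S\leftrightarrow X\leftrightarrow Y$ describes a conversation: one party holds $S$ and announces $X$, and the other replies with $Y$. If both can predict $d(S,Y)$ better than a listener can, they share a secret.

The next lemma is the amplification theorem of \cite{hr}. We include a proof to show that the keys remain i.i.d.\ copies of $(S,X)$.

\begin{lem}\label{lem:amp}
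Let efficient randomized circuits map $X$ to $(Y,A)$ and $(S,X,Y)$ to $B$, where $A,B\in\{\pm1\}$. Let $\alpha,\beta>0$ be constants with $\beta<\alpha^2$. Suppose that, for all large $k$ in an infinite set, $E[AB]\ge\alpha$. Suppose also that each efficient $h$ with values in $[-1,1]$ has $|E[A\,h(X,Y)]|\le\beta$ for all large $k$ in this set. Then $P_{S,X}$ supports encryption.
\end{lem}
\begin{proof}
We use Yao's XOR lemma \cite{gnw}. If no efficient circuit has correlation above a constant $\beta<1$ with a sign, given some data, then none has correlation above $\beta^r$ plus a negligible term with the product of $r\le\mathrm{poly}(k)$ independent copies, given all their data. For circuits, the reduction works one $k$ at a time and needs no sampler for the data.

Write the message as a fair sign $\mu$. Take $r_1=\lceil\log(8k)/\log(\alpha^2/\beta)\rceil$ independent keys, and send all the $Y_i$ together with $\mu\prod_iA_i$. Multiplying by $\prod_iB_i$, the receiver obtains $\mu$ times an independent sign of mean at least $\alpha^{r_1}$. The transmitted sign is a fair coin independent of the $(X_i,Y_i,A_i)$, so guessing $\mu$ amounts to guessing $\prod_iA_i$. An efficient listener therefore has correlation at most $\beta^{r_1}$ plus a negligible term with $\mu$.

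Repeat this $r_2=\lceil k\alpha^{-2r_1}\rceil\le\mathrm{poly}(k)$ times with fresh keys, and decode by majority. By Hoeffding's inequality, the error probability is at most $\e^{-k/2}$. Since $r_2\beta^{r_1}\le1/4$, a hybrid argument bounds the listener's correlation by $1/2$.

Finally, write the message as a product of $k$ random signs and encrypt each of them in this way. The error probability is at most $k\e^{-k/2}$, and the XOR lemma makes the listener's correlation negligible.
\end{proof}

\begin{lem}\label{lem:coins}
Suppose that $P_{S,X}$ does not support encryption. Let $Y=W(X,Z)$ be an efficient channel, let $\delta\in(0,1)$, and let $\cK$ be an infinite set of dimensions. There are an infinite $\cK'\subseteq\cK$ and an efficient predictor $g$ such that every efficient $h$ with values in $[-1,1]$ satisfies
\begin{align}\label{eq:coins}
\big|E[(d(S,Y)-g(X,Y))\,h(X,Z)]\big|\le\delta
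\end{align}
for all large $k\in\cK'$.
\end{lem}
\begin{proof}
Write $d=d(S,Y)$ and $\eta=(\delta/3)^4$. For $V=(X,Y)$ and for $V=(X,Z)$, let $\ell_V(k,a)$ be the least quadratic loss in predicting $d$ from $V$ by a $[0,1]$-valued circuit of size at most $k^a$. By diagonal extraction, choose $\cK'$ along which these numbers converge for both $V$ and all large integers $a$. The limits are nonincreasing in $a$. Fix $a$ so that both limits are within $\eta^2/2$ of their infima over $a$. Let $g(X,Y)$ and $f(X,Z)$ be the corresponding minimizers.

For every efficient $h$ with values in $[-1,1]$, and all large $k\in\cK'$, we have
\begin{align}\label{eq:orth}
\begin{aligned}
|E[(d-g)\,h(X,Y)]|&\le\eta,\\
|E[(d-f)\,h(X,Z)]|&\le\eta.
\end{aligned}
\end{align}
Otherwise, adding $\pm\eta h$ to the predictor and clipping would give an efficient predictor whose loss is smaller by $\eta^2$ for infinitely many $k\in\cK'$. This contradicts the choice of $a$.

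Put $U=f-g$, an efficient function of $(X,Z)$ with values in $[-1,1]$. With fresh coins, draw a sign $A$ of conditional mean $U$ and a sign $B$ of conditional mean $d-g$. The party running $W$ can draw $A$, and a party knowing $(S,X,Y)$ can draw $B$. An efficient function of $(X,Y)$ is also an efficient function of $(X,Z)$. Hence \eqref{eq:orth} gives
\begin{align*}
|E[A\,h(X,Y)]|&=|E[(d-g)h]-E[(d-f)h]|\le2\eta,\\
E[AB]&=E[U^2]+E[U(d-f)]\ge E[U^2]-\eta.
\end{align*}
If $E[U^2]\ge4\sqrt\eta$ for infinitely many $k\in\cK'$, then Lemma~\ref{lem:amp} applies with $\alpha=2\sqrt\eta$ and $\beta=3\eta$, contrary to the hypothesis. So $E[U^2]<4\sqrt\eta$ for all large $k\in\cK'$. Since $d-g=(d-f)+U$, the left side of \eqref{eq:coins} is at most $\eta+2\eta^{1/4}\le\delta$.
\end{proof}

The test $h$ in \eqref{eq:coins} may see the private coins of the channel, and it may call $g$. We will need both properties. Subsequences are removed by the following fact.

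\emph{Diagonal principle.} Let $\Phi(k,t)$ be nonincreasing in $t$. Suppose that every infinite set of dimensions has an infinite subset on which $\Phi(k,k^b)\le0$ for some $b$. Then a single $b$ gives $\Phi(k,k^b)\le0$ for all large $k$. Indeed, otherwise there are $k_1<k_2<\cdots$ with $\Phi(k_j,k_j^{\,j})>0$, and this set has no such subset.

\begin{thm}\label{thm:iff}
The following statements are equivalent.
\begin{enumerate}
\item Public-key encryption does not exist.
\item (Regression principle.) For every samplable model, efficient channels $W_0,W_1$, efficient predictors $g_0,g_1$ and $\epsilon>0$, some efficient predictor $g$ satisfies $\ell_{W_i}(g)\le\ell_{W_i}(g_i)+\epsilon$ for $i=0,1$ and all large $k$.
\item (Reduction.) For every samplable model, every $\epsilon>0$ and every list of polynomially many codes of polynomial size, there is an efficient predictor $g$ such that, for all large $k$, the distortions of each listed code under $d$ and under $g$ differ by at most $\epsilon$.
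\end{enumerate}
\end{thm}
\begin{proof}
\emph{1) implies 2).} Apply Lemma~\ref{lem:coins} with $\delta=\epsilon/5$ to the channel that draws a fair bit $T$ and runs $W_T$. The test $h=\mathbf 1\{T=i\}(g_i-g)$ gives
\[
\ell_{W_i}(g)-\ell_{W_i}(g_i)\le2E_{W_i}[(d-g)(g_i-g)]\le4\delta
\]
on a subsequence of any prescribed sequence of dimensions. The diagonal principle gives the claim.

\emph{1) implies 3).} Let $W_1,\dots,W_r$ be the letter channels. Define
\[
V(k,t)=\max_\nu\ \min_{g\text{ of size}\le t}\ E_{(i,\sigma)\sim\nu}[\sigma\Delta_g(W_i)],
\]
where $\nu$ ranges over distributions on $\{1,\dots,r\}\times\{\pm1\}$. We claim that some $b$ has $V(k,k^b)\le\epsilon/2$ for all large $k$. If not, choose $k_1<k_2<\cdots$ with $V(k_j,k_j^{\,j})>\epsilon/2$, and a maximizer $\nu$ for each. The channel that draws $(i,\sigma)\sim\nu$ and runs $W_i$ is efficient, since $r$ is polynomial. Lemma~\ref{lem:coins}, with $h=\sigma$ and $\delta=\epsilon/4$, gives a contradiction.

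By the minimax theorem, some mixture $\bar g$ of predictors of size at most $k^b$ has $|\Delta_{\bar g}(W_i)|\le\epsilon/2$ for all $i$. By Hoeffding's inequality and a union bound, some average of $O(\epsilon^{-2}\log(2r))$ predictors from this mixture has all $r$ errors at most $\epsilon$.

\emph{If 1) fails, so do 2) and 3).} Let $(sk,pk)$ be the keys of an encryption scheme, with $pk$ and the decryption coins included in $sk$. Put $S=sk$, $X=(pk,\zeta)$ and $d(s,y)=\Dec(s,y)\in\{0,1\}$, where $\zeta$ is an independent uniform string. Let $W_\mu$ output $\Enc(pk,\mu)$. We work on the infinite set of dimensions where the scheme is correct and secure.

The constant predictor $g_\mu=\mu$ has negligible loss under $W_\mu$. By security, every efficient $g$ satisfies
\[
\ell_{W_0}(g)+\ell_{W_1}(g)=E_{W_0}[g^2+(1-g)^2]+o(1)\ge\tfrac12-o(1).
\]
So 2) fails. Next consider the code of blocklength two that encrypts $\mu$ under $pk_1$ with coins $\zeta_2$, encrypts $\mu$ under $pk_2$ with coins $\zeta_1$, and transmits both ciphertexts. Its letter channel is $W_\mu$, so its distortion is $\mu+o(1)$. By security, an efficient $g$ assigns the same distortion to the two codes, up to $o(1)$. So 3) fails.
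\end{proof}

\subsection{NEIRD Algorithm with a Stopping Rule}
The objective of NEIRD depends on its generator only through $m$ generated words. We make three choices: we optimize these words directly, we draw the auxiliary $Y$ from them, and we enlarge the regression network until its loss stalls.

Let $\widehat E$ denote the average over $n$ i.i.d.\ pairs $(s_i,x_i)$. For a codebook $\by$ and a network $\gamma:\mathcal X\to[0,1]^m$, define
\begin{align}
\widehat\ell(\by,\gamma)&=\widehat E\Big[\frac1m\sum_j(d(S,y_j)-\gamma_j(X))^2\Big],\\
\widehat{\mathcal L}(\gamma)&=\widehat E[\psi(\gamma(X))].
\end{align}
These are the inner and outer objectives of \cite{ysz}. For an accuracy $\epsilon\in(0,1)$, set
\begin{align}\label{eq:par}
m=\lceil16\,\e^{2\lambda}/\epsilon^2\rceil,\qquad \delta_0=\frac{\epsilon}{16m(1+\lambda)}.
\end{align}
The estimator is Algorithm~\ref{alg}. Its minimizations are exact, and we make no claim about their running time. Efficient training is treated in Section~\ref{sec:ens}.

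\begin{algorithm}[ht]
\caption{NEIRD with a stopping rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Slope $\lambda$, accuracy $\epsilon$, size increment $t$, dataset
\FOR{each codebook $\by\in\mathcal Y^m$}
\STATE For $i\ge1$, let $\gamma^{(i)}$ minimize $\widehat\ell(\by,\cdot)$ over networks of size at most $it$
\STATE Let $\gamma_{\by}=\gamma^{(i)}$ for the first $i$ such that $\widehat\ell(\by,\gamma^{(i)})-\widehat\ell(\by,\gamma^{(i+1)})<\delta_0^2$
\ENDFOR
\STATE \textbf{Return} $\widehat F(\lambda)=\min_{\by}\widehat{\mathcal L}(\gamma_{\by})$
\end{algorithmic}
\end{algorithm}

The loss lies in $[0,1]$, so $\gamma_{\by}$ has size at most $t'=(1+\delta_0^{-2})t$. Writing $\pi_j=\pi_j(\gamma(X))$, define the true cost of a pair $(\by,\gamma)$ by
\begin{align}\label{eq:J}
\cJ(\by,\gamma)=E\Big[\sum_j\pi_j\big(\log(m\pi_j)+\lambda d(S,y_j)\big)\Big].
\end{align}
Let $\cJ^*(t)$ be its minimum over all $\by$ and all $\gamma$ of size at most $t$. Fix an exponent $b_0$ such that $k^{b_0}/2$ exceeds, for large $k$, the string lengths and the cost of the arithmetic used in the next two proofs.

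\begin{lem}\label{lem:est}
There is $K=K(\lambda,\epsilon)$ such that, for large $k$, $t\ge k^{b_0}$ and $n\ge Kt\log t$, with probability at least $1-\e^{-t}$,
\begin{align}
\cJ^*(t')-\epsilon/4\le\widehat F(\lambda)\le\cJ^*(t/4)+\epsilon/4.
\end{align}
\end{lem}
\begin{proof}
Let $\widehat\cJ$ be \eqref{eq:J} with $\widehat E$ in place of $E$. The integrand lies in $[0,2\lambda]$, and there are $\exp(O(mt+t'\log t'))$ pairs with $\gamma$ of size at most $t'$. By Hoeffding's inequality, with the stated probability $|\widehat\cJ-\cJ|\le\epsilon/8$ for all these pairs.

Fix $\by$. Let $\gamma$ be either $\gamma_{\by}$ or a network of size at most $t/4$, and put
\[
\rho=\widehat E\Big[\sum_j\pi_j(\gamma(X))\big(d(S,y_j)-\gamma_{\by,j}(X)\big)\Big].
\]
The network $\gamma_{\by}\pm\delta_0\pi(\gamma)$, clipped to $[0,1]^m$, has at most $t$ more gates than $\gamma_{\by}$. With the right sign, its loss is smaller by at least $2\delta_0|\rho|/m-\delta_0^2$. The stopping rule therefore forces $|\rho|\le2m\delta_0$, so that $\lambda|\rho|\le\epsilon/8$.

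By \eqref{eq:gibbs},
\[
\widehat\cJ(\by,\gamma)\ge\widehat{\mathcal L}(\gamma_{\by})+\lambda\rho,
\]
with equality when $\gamma=\gamma_{\by}$. The equality, at the codebook chosen by the algorithm, gives the lower bound. The inequality, at a pair attaining $\cJ^*(t/4)$, gives the upper bound.
\end{proof}

\subsection{Consistency Analysis}
We now compare $\cJ^*$ with the cost of block codes. The first direction uses rejection sampling, as in \cite{hjmr}.

\begin{lem}\label{lem:ach}
There is $K=K(\lambda,\epsilon)$ such that, for large $k$ and $t\ge k^{b_0}$,
\[
\max\{C(\lambda,Kt),F(\lambda,Kt)\}\le\cJ^*(t)+\epsilon/2.
\]
The bound on $C$ is met by a code of blocklength at most $K$.
\end{lem}
\begin{proof}
Let $(\by,\gamma)$ attain $\cJ^*(t)=R+\lambda D$, where $R=E[\sum_j\pi_j\log(m\pi_j)]\le\lambda$. The channel that outputs $y_j$ with probability $\pi_j$ has size $O(t)$, distortion $D$ and mutual information at most $R$. This bounds $F$.

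Put $\eta=\epsilon/8$ and $\theta=\e^{N(R+\eta)}$. Given $X^N$, let $P^*$ be the product of the laws $\pi(\gamma(X_i))$ on $\{1,\dots,m\}^N$. Let $\varrho=m^NP^*$ and $\alpha=P^*(\varrho\le\theta)$. Under the joint law of $X^N$ and a word drawn from $P^*$, the variable $\log\varrho$ is a sum of $N$ i.i.d.\ terms in $[-\lambda,\lambda]$ with mean $R$. Chebyshev's inequality gives $E[1-\alpha]\le\lambda^2/(N\eta^2)$.

Draw $2^L$ independent uniform words from $\{1,\dots,m\}^N$, where $L=\lceil N(R+2\eta)/\log2\rceil$. The encoder accepts each word with probability $(\varrho/\theta)\mathbf 1\{\varrho\le\theta\}$. It sends the index of the first accepted word, or a default index if there is none. The decoder maps the letters of that word to the entries of $\by$.

Given $X^N$, an accepted word has law $P^*(\cdot\mid\varrho\le\theta)$. No word is accepted with probability
\[
(1-\alpha/\theta)^{2^L}\le\exp(-\alpha\e^{N\eta})\le1-\alpha+\exp(-\e^{N\eta}).
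\]
The selected word is thus within total variation $2(1-\alpha)+\exp(-\e^{N\eta})$ of $P^*$, and it is conditionally independent of $S^N$. The expected cost is at most
\[
R+2\eta+\frac{\log2}N+\lambda\Big(D+\frac{2\lambda^2}{N\eta^2}+\exp(-\e^{N\eta})\Big).
\]
This is below $\cJ^*(t)+\epsilon/2$ for some $N=N(\lambda,\epsilon)$. Fix the words and coins so that the cost does not increase. The resulting code consists of $N$ copies of $\gamma$, a bounded number of acceptance tests, and a table with a bounded number of entries. Its size is $O(t)$.
\end{proof}

\begin{lem}\label{lem:conv}
Let $W$ be any channel, with output law $Q$, and let $g$ be any predictor. Let $\Gamma$ be the channel that draws $\by\sim Q^m$ and applies the Gibbs channel of $g$ on $\by$. Then
\begin{align}\label{eq:conv}
E_{\by}[\cJ(\by,g^{\by})]\le{}&I_W(X;Y)+\lambda E_W[d(S,Y)]\nonumber\\
&+\lambda\big(\Delta_g(\Gamma)-\Delta_g(W)\big)+\e^\lambda/\sqrt m.
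\end{align}
\end{lem}
\begin{proof}
By the equality case of \eqref{eq:gibbs}, the left side equals $E[\psi(g^{\by}(X))]+\lambda\Delta_g(\Gamma)$. Fix $x$. Let $\kappa=E_Q[\e^{-\lambda g(x,Y)}]$, and let $\hat\kappa\ge\e^{-\lambda}$ be the corresponding average over $\by$. Then
\[
E_{\by}[\psi(g^{\by}(x))]+\log\kappa=E\Big[\log\frac\kappa{\hat\kappa}\Big]\le\e^\lambda E|\kappa-\hat\kappa|\le\frac{\e^\lambda}{\sqrt m}.
\]
The Gibbs variational inequality gives
\[
-\log\kappa\le D(W(\cdot|x)\,\|\,Q)+\lambda E_W[g(x,Y)\mid X=x].
\]
Average over $x$ and substitute $E_W[g]=E_W[d]-\Delta_g(W)$.
\end{proof}

\begin{thm}[Coding theorem]\label{thm:main}
Fix a model, a slope $\lambda\ge0$, an accuracy $\epsilon\in(0,1)$ and an exponent $a$. There are $K=K(\lambda,\epsilon)$ and an exponent $b$ such that, for all large $k$, $t\ge k^b$ and $n\ge Kt\log t$, the following hold with probability at least $1-\e^{-t}$.
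\begin{enumerate}
\item (Achievability.) We have
\begin{align}
\max\{C(\lambda,Kt),F(\lambda,Kt)\}\le\widehat F(\lambda)+\epsilon,
\end{align}
with a code of blocklength at most $K$.
\item (Converse.) Suppose that either (A) $d$ is factorable, or (B) $P_X$ is samplable and $P_{S,X}$ does not support encryption. Then
\begin{align}\label{eq:mainconv}
\widehat F(\lambda)\le\min\{C(\lambda,k^a),F(\lambda,k^a)\}+\epsilon.
\end{align}
\end{enumerate}
\end{thm}
\begin{proof}
Part 1) follows from Lemma~\ref{lem:est} and from Lemma~\ref{lem:ach} applied at size $t'$.

For part 2), let $M_k$ be the minimum in \eqref{eq:mainconv}. Enlarging $a$ if necessary, we may assume that codes and channels of size $k^a$ exist. By Lemma~\ref{lem:est}, it suffices to find $b'$ such that
\begin{align}\label{eq:goal}
\cJ^*(k^{b'})\le M_k+\tfrac34\epsilon\quad\text{for all large }k.
\end{align}
Let $W$ be the optimal channel or the letter channel of the optimal code, according to which term attains $M_k$. By \eqref{eq:letter}, $I_W(X;Y)+\lambda E_W[d]\le M_k$. By \eqref{eq:par}, $\e^\lambda/\sqrt m\le\epsilon/4$. Suppose that an efficient $g$ satisfies
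\begin{align}\label{eq:need}
\lambda\big(\Delta_g(\Gamma)-\Delta_g(W)\big)\le\epsilon/4.
\end{align}
Then Lemma~\ref{lem:conv} yields a codebook with $\cJ(\by,g^{\by})\le M_k+\epsilon/2$, and $g^{\by}$ is efficient.

In case (A), $W$ is a mixture of circuits of size at most $k^a$, and $\Gamma$ is a mixture of Gibbs channels. Proposition~\ref{prop:fact} with $\delta=\epsilon/(8+8\lambda)$ gives \eqref{eq:need}, and hence \eqref{eq:goal}.

In case (B), $W$ is efficient and $Q$ is samplable. Consider the efficient channel whose coins generate a fair bit $T$, coins for $W$, and a codebook $\by\sim Q^m$. It applies $W$ if $T=0$ and outputs $y_1$ if $T=1$. Given any infinite $\cK$, take $g$ and $\cK'$ from Lemma~\ref{lem:coins} for this channel. The test $h=\mathbf 1\{T=0\}$ gives $|\Delta_g(W)|\le2\delta$. By symmetry among the $m$ words,
\[
\Delta_g(\Gamma)=m\,E\big[\pi_1(g^{\by}(X))\,(d(S,y_1)-g(X,y_1))\big].
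\]
So the efficient test $h=\mathbf 1\{T=1\}\,\pi_1(g^{\by}(X))$ gives $|\Delta_g(\Gamma)|\le2m\delta$. With $\delta=\epsilon/(8(m+1)(1+\lambda))$, inequality \eqref{eq:need} holds for all large $k\in\cK'$. The diagonal principle, applied to $\cJ^*(t)-M_k-\frac34\epsilon$, gives \eqref{eq:goal}.
\end{proof}

Under (A) or (B), the two parts give $C(\lambda,\mathrm{poly}(k))\le F(\lambda,k^a)+2\epsilon$, as well as the same inequality with $C$ and $F$ exchanged. This is the indirect source coding theorem for efficient circuits. In particular, an efficient test channel can be converted into an efficient code even when its likelihoods cannot be evaluated. Sweeping the slope recovers the curve.

\begin{cor}
Assume (A) or (B), and fix $a$, $R_0$ and $\epsilon$. There are a finite set $\Lambda$ of slopes and polynomial $t,n$ such that
\[
\widehat R(D)=\max_{\lambda\in\Lambda}\big[\widehat F(\lambda)-\lambda D\big]
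\]
has the following properties for all $D\in[0,1]$, with probability tending to one. Every code of size at most $k^a$ and distortion at most $D$ has rate at least $\widehat R(D)-\epsilon$. If $\widehat R(D)\le R_0$, some code of size $O(t)$ has rate at most $\widehat R(D)+\epsilon$ and distortion at most $D+\epsilon$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eta=\epsilon/4$ on $\Lambda=\{0,\eta,2\eta,\dots,\lambda_0\}$, where $\lambda_0\ge2(R_0+\epsilon)/\epsilon$. Part 2) gives the first claim.

Part 1) gives finitely many codes. For every $\lambda\in[0,\lambda_0]$, one of them has a rate-distortion pair with $R'+\lambda(D'-D)\le\widehat R(D)+2\eta$. By the minimax theorem, some convex combination of these pairs satisfies
\[
R'+\lambda_0\max\{D'-D,0\}\le\widehat R(D)+\epsilon/2.
\]
Hence $R'\le\widehat R(D)+\epsilon/2$ and $D'\le D+\epsilon/2$. Time sharing over a bounded number of blocks completes the proof.
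\end{proof}

\section{Synthetic Sources}
In this section, we use explicit sources to compare the efficient limit with the classical iRDF and to test the hypotheses of Theorem~\ref{thm:main}.

\subsection{Pseudorandom Sources}
Call the estimator \emph{classically consistent} on a model if, for all $\lambda$ and $\epsilon$, some polynomial $t\ge k^{b_0}$ and $n=\lceil Kt\log t\rceil$ give $|\widehat F(\lambda)-F(\lambda)|\le\epsilon$ with probability tending to one. One-way functions are understood in the nonuniform, infinitely-often sense.

\begin{prop}
The estimator is classically consistent on every samplable model if and only if one-way functions do not exist.
\end{prop}
\begin{proof}
If they do not exist, then every efficient function has an efficient sampler of random preimages, accurate on average to any fixed total variation $\delta$ \cite{il}. Applied to the map from the sampler's coins to $X$, this gives an efficient channel $X\mapsto\tilde S$ with $(\tilde S,X)$ within $\delta$ of $(S,X)$.

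Let $g(x,y)$ average $d(\tilde S,y)$ over polynomially many runs. By Hoeffding's inequality and a union bound over $(x,y)$, the coins can be fixed so that $g$ is everywhere within $\delta$ of its mean. Then $|\Delta_g(W)|\le2\delta$ for every channel $W$. Apply Lemma~\ref{lem:conv} to a channel attaining $F(\lambda)$, and then Lemma~\ref{lem:est}. For small $\delta$, this gives $\widehat F(\lambda)\le F(\lambda)+\epsilon$. The reverse bound follows from part 1) of Theorem~\ref{thm:main}.

If one-way functions exist, so do length-doubling pseudorandom generators \cite{hill}. Let a fair bit $S$ decide whether $X$ is uniform or pseudorandom, and use Hamming distortion. Then $F(\lambda)\le\log2+o(1)$. On infinitely many dimensions, every efficient channel has distortion at least $1/2-o(1)$. Part 1) of Theorem~\ref{thm:main} then gives $\widehat F(\lambda)\ge\lambda/2-\epsilon-o(1)$.
\end{proof}

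Some restriction on the slope is also necessary if pseudorandom generators exist. Let $S=X$ be a $k$-bit pseudorandom string with a $k^{1/4}$-bit seed. Use normalized Hamming distortion and $\lambda=\sqrt k$. The identity channel costs at most $k^{1/4}$. An efficient code of rate at most $\sqrt k$ has distortion $1/2-o(1)$ on uniform strings, and hence on this source. So every efficient code costs at least $(1/2-o(1))\sqrt k$.

\subsection{Sources that Support Encryption}
Say that an encryption scheme has \emph{uniform ciphertexts} if, jointly with the public key, the encryption of a fair bit is within negligible total variation of an independent uniform string. Under the RSA assumption, an example is RSA with a Goldreich--Levin bit \cite{gl}, with a random multiple of the modulus added to the residue.

\begin{prop}\label{prop:unif}
If public-key encryption with uniform ciphertexts exists, then \eqref{eq:mainconv} fails for some samplable model, for every $\lambda>2\log2$ and all sufficiently small $\epsilon$.
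\end{prop}
\begin{proof}
Let ciphertexts have $p$ bits, and work on the infinite set where the scheme has the stated properties. The encryption of a fair bit has entropy $p\log2-o(1)$ given $pk$. So some message $\mu_0$ satisfies $H(\Enc(pk,\mu_0)\mid pk)\ge(p-1)\log2-o(1)$. With $\zeta$ uniform on $\{0,1\}^p$, set $X=(pk,\zeta)$, $S=(sk,\zeta)$ and
\[
d(S,y)=\mathbf 1\{\Dec(sk,y\oplus\zeta)\ne\mu_0\}.
\]
The efficient channel $Y=\Enc(pk,\mu_0)\oplus\zeta$ has cost at most $\log2+o(1)$.

For a fixed $y$, the string $y\oplus\zeta$ is uniform and independent of the keys. Up to negligible error, it is thus an encryption of a fair bit. Moreover, $X$ can be computed from this string and $pk$. By security, $E[h(X)(d(S,y)-\frac12)]$ is negligible for every efficient bounded $h$ and every sequence of words $y$. Taking $h=\pi_j$ in \eqref{eq:J} gives $\cJ^*(k^b)\ge\lambda/2-o(1)$ for every $b$. Now apply Lemma~\ref{lem:est}.
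\end{proof}

\subsection{Random Sources and Efficient Training}\label{sec:ens}
We finally require the design of a code to be efficient as well. An \emph{ensemble} consists of a samplable public parameter $\Omega$, an efficient sampler of $(S,X)$ given $\Omega$, and an efficient $d$. A \emph{designer} is an efficient circuit that maps $\Omega$ to the description of a code. A \emph{trainer} is an efficient randomized circuit that maps $\Omega$ to a codebook $\by$ and a network $\gamma$. A trainer can generate any polynomial amount of labeled data. Expectations below include $\Omega$.

Let $\mathbb G$ be a group of prime order $q$, written additively, with $k$-bit elements and with efficient operations and membership test. Write $[\alpha]$ for $\alpha$ times a fixed generator, coordinatewise for vectors. The DDH assumption states that efficient circuits distinguish $([\alpha],[z],[z\alpha])$ from a uniform triple with only negligible advantage, for uniform $\alpha,z\in\mathbb Z_q$. It implies that $1/q$ is negligible. By a hybrid argument, it also implies that $([\xi],[z\xi])$ is indistinguishable from a uniform pair of vectors, when $\xi$ is uniform of polynomial length.

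\begin{thm}\label{thm:ens}
\begin{enumerate}
\item Suppose that public-key encryption does not exist. For every ensemble, designer, $\lambda$ and $\epsilon$, some trainer satisfies $E[\cJ(\by,\gamma)]\le E[R+\lambda D]+\epsilon$ for all large $k$, where $(R,D)$ belongs to the designed code.
\item Under DDH, some ensemble has a designer with rate $\log2+o(1)$ and expected distortion $o(1)$, whereas the Gibbs channel of every trainer has expected distortion $1/2\pm o(1)$. In particular, $E[\cJ(\by,\gamma)]\ge\lambda/2-o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Part 1).} The pair $(S,(\Omega,X))$ is samplable, so it does not support encryption. Given $\Omega$, the letter channel $W_\Omega$ of the designed code is efficient, and its output law $Q_\Omega$ is samplable. Apply Lemma~\ref{lem:coins} to the channel of case (B) of Theorem~\ref{thm:main}, built from $W_\Omega$ and $Q_\Omega$. The same two tests give an efficient $g(\Omega,x,y)$ for which \eqref{eq:need} holds on average over $\Omega$, along a subsequence of any prescribed sequence.

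The trainer draws $\by\sim Q_\Omega^m$ and outputs $\gamma(x)=(g(\Omega,x,y_j))_j$. Average \eqref{eq:conv} over $\Omega$, and apply the diagonal principle to the least expected cost of a trainer of size $t$.

\emph{Part 2), the ensemble.} Put $N=k^2$ and $\Omega=([\xi],[\xi'])$, with $\xi,\xi'$ uniform in $\mathbb Z_q^{N+1}$. For each sample, draw $s,s',u\in\mathbb Z_q$, $\alpha\in\mathbb Z_q^{N+1}$ and $\zeta\in\{0,1\}^k$ uniformly, and set
\[
S=(s,s',\zeta),\qquad X=\big(\alpha,\ [s\xi+s'\xi'+u\alpha],\ \zeta\big).
\]
A reproduction $y=(G,G',c)$ is \emph{valid} if $(G,G')\in\mathbb G^2\setminus\{(0,0)\}$ and $c$ is a bit. For valid $y$, put
\[
d(S,y)=\mathbf 1\{c\ne\zeta\cdot(sG+s'G')\},
\]
where the dot is the inner product modulo two with the encoding of the group element. For all other $y$, put $d=1/2$.

\emph{The code.} By Gaussian elimination, the encoder computes from $\alpha_1,\dots,\alpha_N$ a nonzero $w\in\mathbb Z_q^{N+1}$ orthogonal to all of them. It sets $G=[w^{\mathsf T}\xi]$ and $G'=[w^{\mathsf T}\xi']$. Since
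\[
w^{\mathsf T}[s_i\xi+s_i'\xi'+u_i\alpha_i]=s_iG+s_i'G',
\]
it can compute the correct bit $c_i$ from $X_i$. It sends $G,G',c_1,\dots,c_N$, using $N+2k$ bits, and the decoder outputs $Y_i=(G,G',c_i)$. The vector $w$ is independent of $\Omega$, so $(G,G')=(0,0)$ with probability $q^{-2}$. In every other case the distortion is zero.

\emph{The trainers.} Given a trainer, with any polynomial $m$, choose $j$ uniformly from $\{1,\dots,m\}$. It suffices to show that
\begin{align}\label{eq:adv}
E\big[\pi_j(\gamma(X))\,(d(S,y_j)-\tfrac12)\big]
\end{align}
is negligible. Modify the experiment by setting $\xi'=z\xi+\alpha$, where $z$ is uniform and $\alpha$ belongs to the test sample $X$.

This changes \eqref{eq:adv} negligibly. Indeed, given $([\xi],[\chi])$, one can draw $\alpha$, set $[\xi']=[\chi]+[\alpha]$, and run the rest of the experiment efficiently. A uniform $\chi$ gives the original experiment, and $\chi=z\xi$ gives the modified one.

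In the modified experiment, $\Omega$ is uniform and independent of $z$. Hence $y_j=(G,G',c)$ is independent of $z$, and the event that $y_j$ is valid with $G'=zG$ has probability at most $1/q$. Put $\sigma=s+s'z$ and $\tau=s'+u$. Given all the other randomness, $\sigma,\tau,s'$ are independent and uniform, and
\begin{align*}
s\xi+s'\xi'+u\alpha&=\sigma\xi+\tau\alpha,\\
sG+s'G'&=\sigma G+s'(G'-zG).
\end{align*}
In this parametrization, condition on everything except $s'$. This fixes $X$, $y_j$ and $\pi_j$. If $G'\ne zG$, the element $V=sG+s'G'$ remains uniform on $\mathbb G$. For such a $V$,
\[
E_\zeta\big[(E_V[(-1)^{\zeta\cdot V}])^2\big]=1/q.
\]
Invalid words contribute zero. So \eqref{eq:adv} has absolute value at most $q^{-1}+q^{-1/2}$ in the modified experiment, which is negligible.
\end{proof}

In this example, the encoder chooses a common part of the reproductions after seeing the whole block, at a vanishing cost per symbol. It can evaluate the distortion of these reproductions, although the distortion of any word chosen efficiently in advance is unpredictable.

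\section{Conclusion}
In this work, we have given an operational meaning to regression-based estimation of the iRDF in high dimension. At a fixed slope and with exact optimization, NEIRD with a stopping rule estimates the optimal performance of polynomial-size block codes from polynomially many samples. This holds for every source under a bounded factorable distortion. For a general bounded efficient distortion and a samplable observation, it can fail only if the source supplies keys for public-key encryption.

Two questions remain. The constants in Theorem~\ref{thm:main} grow rapidly with $\lambda$ and $1/\epsilon$, and the exponent $b$ is not explicit in case (B). Also, Proposition~\ref{prop:unif} separates the exactly optimized estimator from efficient test channels, and Theorem~\ref{thm:ens} separates efficient training from efficient block codes. We do not know whether a standard assumption yields a fixed model on which efficient block codes beat the exactly optimized estimator.

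\end{document}
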